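\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Lyapunov Density Theorem for Compact Invariant Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Karabacak, Wisniewski and Leth states that a compact invariant set with a Lyapunov density attracts almost every solution. We give a short proof of it for nonsingular maps, and for locally Lipschitz vector fields whose solutions exist for all positive times. In continuous time, one integration by parts bounds the time that solutions spend away from the invariant set, and convergence follows by continuity of the flow. Liouville's formula, the reduction to sampled systems and the analysis of crossing times are not needed. In discrete time, where the set need not be compact, the same bound is a telescoping sum.
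\end{abstract}

\section{Introduction}

Many nonlinear systems have an invariant set that attracts all initial states except those in a set of measure zero. Rantzer \cite{Rantzer} showed that, for an equilibrium, this property can be certified by a density satisfying a divergence inequality. Invariant sets were treated in \cite{VM} and \cite{RVFG}, for a compact state space and under a local attraction hypothesis. Karabacak, Wisniewski and Leth \cite{KWL} removed both restrictions. Later work covers switched systems \cite{KKW} and time-varying systems \cite{MK}, and relates almost global attraction to strong stability of Frobenius-Perron semigroups \cite{LW}.

The continuous-time proof in \cite{KWL} starts from Rantzer's version of Liouville's formula, which describes how the mass of a set changes under the flow. From this formula it derives that the density is also a Lyapunov density for each time-$t$ map. It then applies the discrete-time theorem to a sequence of ever finer samplings, and excludes excursions between the samples by studying crossing times. The proof closest to ours is van Handel's \cite[Section~3]{vH}, for an equilibrium of a globally Lipschitz $C^1$ vector field. He obtains the occupation time bound \eqref{eq:bound} below, in an equivalent form, from Liouville's formula. He concludes by means of a sequence of time grids, the Borel-Cantelli lemma and a crossing argument.

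In this paper, the bound comes from integrating the divergence inequality against a compactly supported function, and convergence is read off from the bound directly. No Jacobian of the flow is computed and no time grid is chosen. The ingredients are classical. The test function is an integral along solutions, as in Massera's converse Lyapunov theorem \cite{Massera}. Pairing it with a density is the duality between cost and density of \cite{Rantzer,RH}. Rescaling of the vector field is also used in \cite{Rantzer,vH}, and our last step is a variant of Barbalat's lemma \cite[Lemma~8.2]{Khalil}. The observation that makes them sufficient is that truncating the cost removes all boundary terms, at the price of an error with a favourable sign. In discrete time we keep the telescoping idea of \cite{KWL} and only shorten its execution.

The systems under study are
\begin{align}
x(k+1)&=F(x(k)), && k=0,1,2,\dots, \label{eq:disc}\\
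\dot x(t)&=F(x(t)), && t\geq0, \label{eq:cont}
\end{align}
on $\R^n$, with Lebesgue measure $m$. In \eqref{eq:disc}, $F$ is measurable and nonsingular, that is, preimages of null sets are null. In \eqref{eq:cont}, $F$ is locally Lipschitz and every solution $\phi_t(x)$ exists for all $t\geq0$. A nonempty Borel set $A$ is \emph{invariant} if solutions starting in $A$ remain there at all later times. It is \emph{almost globally stable} if the distance from the solution to $A$ tends to zero for almost every initial state.

Let $\PP$ be the Frobenius-Perron operator of \eqref{eq:disc}. To a function $\rho$ on $A^c$ we associate its \emph{source}
\begin{equation}\label{eq:source}
h=\begin{cases}\rho-\PP\rho&\text{for \eqref{eq:disc}},\\
\nabla\cdot(\rho F)&\text{for \eqref{eq:cont}},\end{cases}
\end{equation}
where $\rho$ is measurable in the first case and $C^1$ in the second. One calls $\rho$ a Lyapunov density for $A$ if $\rho$ and $h$ are positive almost everywhere and $\rho$ is integrable away from $A$. We prove the following theorem of \cite{KWL}.

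\noindent\textbf{Main result:} Under the above assumptions on $F$, every compact invariant set that has a Lyapunov density is almost globally stable. For \eqref{eq:disc}, compactness is not required.

Section~\ref{sec:prelim} fixes notation and lists the textbook facts that we use. Sections~\ref{sec:disc} and~\ref{sec:cont}, which are independent of each other, prove the two cases of the main result. Section~\ref{sec:ex} contains two examples.

\section{Preliminary Definitions and Tools}
\label{sec:prelim}

\subsection{Occupation Times}

Let $A$ be an invariant set. We write
\[
d(x)=\inf_{a\in A}|x-a|,\qquad E_\eps=\{x:d(x)>\eps\}.
\]
A function is \emph{integrable away from $A$} if it is integrable on $E_\eps$ for every $\eps>0$. The \emph{occupation time} of a Borel set $E$ is
\[
\tau_E(x)=\sum_{k=0}^\infty\one_E(F^kx)
\quad\text{or}\quad
\int_0^\infty\one_E(\phi_tx)\,dt,
\]
for \eqref{eq:disc} and \eqref{eq:cont}, respectively. Both cases of the main result will follow from the bound
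\begin{equation}\label{eq:bound}
\int_{A^c}h\,\tau_E\,dm\leq\int_E\rho\,dm .
\end{equation}

\subsection{Frobenius-Perron Operator}

For \eqref{eq:disc}, invariance gives $F^{-1}B\subset A^c$ whenever $B\subset A^c$. If $\rho\geq0$ is measurable on $A^c$, then $\PP\rho$ is the nonnegative function on $A^c$ defined by
\begin{equation}\label{eq:FP}
\int_B\PP\rho\,dm=\int_{F^{-1}B}\rho\,dm
\end{equation}
for all Borel sets $B\subset A^c$. It exists by nonsingularity and the Radon-Nikodym theorem.

\subsection{Flows and Integration by Parts}

A locally Lipschitz vector field has unique solutions, and its flow is locally Lipschitz in time and initial state jointly. The flow is $C^1$ if the field is $C^1$, and it exists for all real times if the field is bounded \cite{Teschl}. A locally Lipschitz function is differentiable almost everywhere, by Rademacher's theorem \cite{EG}. This is the sense in which the divergence in \eqref{eq:source} is understood.

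Suppose that $A$ is closed, $\rho\in C^1(A^c)$, and $V$ is locally Lipschitz with compact support in $A^c$. Then $V\rho F$, extended by zero, is Lipschitz with compact support. Its divergence has integral zero, by the fundamental theorem of calculus on lines parallel to the axes. Hence
\begin{equation}\label{eq:parts}
\int_{A^c}V\,\nabla\cdot(\rho F)\,dm=-\int_{A^c}\rho\,F\cdot\nabla V\,dm .
\end{equation}

\section{Discrete-Time Case}
\label{sec:disc}

Here $A$ is an invariant set of \eqref{eq:disc}, not necessarily closed or bounded.

\begin{definition}[Discrete-time Lyapunov density]
A measurable $\rho:A^c\to\R$ is a \emph{discrete-time Lyapunov density for $A$} when
\begin{itemize}
\item[] D1: $\rho>0$ almost everywhere on $A^c$;
\item[] D2: $\rho$ is integrable away from $A$;
\item[] D3: $h=\rho-\PP\rho>0$ almost everywhere on $A^c$.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~3.2]{KWL}}]
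\label{th:disc}
Let $F$ be nonsingular. If an invariant set $A$ of \eqref{eq:disc} has a discrete-time Lyapunov density, then $A$ is almost globally stable.
\end{theorem}

\begin{remark}
The proof applies unchanged on any metric space with a $\sigma$-finite Borel measure. Since it telescopes masses of sets, the iterates $\PP^k\rho$, their pointwise limit and the Koopman operator do not appear.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
Let $E=E_\eps$. Integrating $\rho=h+\PP\rho$ over $F^{-k}E$ and using \eqref{eq:FP}, we get
\[
\int_{F^{-k}E}\rho\,dm=\int_{F^{-k}E}h\,dm+\int_{F^{-(k+1)}E}\rho\,dm .
\]
All terms are nonnegative, so iteration from $k=0$ gives
\[
\int_E\rho\,dm\geq\sum_{k=0}^\infty\int_{F^{-k}E}h\,dm=\int_{A^c}h\,\tau_E\,dm,
\]
which is \eqref{eq:bound}. By D2 and D3, $\tau_E$ is finite almost everywhere on $A^c$, and it vanishes on $A$. Thus, for almost every $x$, we have $d(F^kx)\leq\eps$ for all large $k$. Take $\eps=1,\frac12,\frac13,\dots$ and discard the union of the exceptional null sets.
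\end{proof}

\section{Continuous-Time Case}
\label{sec:cont}

Here $A$ is a closed invariant set of \eqref{eq:cont}.

\begin{definition}[Continuous-time Lyapunov density]
A function $\rho\in C^1(A^c)$ is a \emph{continuous-time Lyapunov density for $A$} when
\begin{itemize}
\item[] C1: $\rho>0$ almost everywhere on $A^c$;
\item[] C2: $\rho$ is integrable away from $A$;
\item[] C3: $h=\nabla\cdot(\rho F)>0$ almost everywhere on $A^c$.
\end{itemize}
\end{definition}

\begin{theorem}[{cf.\ \cite[Theorem~4.2]{KWL}}]
\label{th:cont}
Let $F$ be locally Lipschitz, and let all solutions of \eqref{eq:cont} exist for all $t\geq0$. If a compact invariant set $A$ has a continuous-time Lyapunov density, then $A$ is almost globally stable.
\end{theorem}

\begin{remark}
The introduction of \cite{KWL} states this result for locally Lipschitz fields with solutions for all time, and Section~IV there states it for $C^1$ fields with solutions for $t\geq0$. Theorem~\ref{th:cont} contains both statements. When $F$ is $C^1$, so is the function $V$ below, and Rademacher's theorem is not used.
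\end{remark}

The theorem rests on one lemma. The idea is that $\tau_E$, where finite, decreases at unit rate while the solution is in $E$ and is constant otherwise. We would therefore like to put $V=\tau_E$ in \eqref{eq:parts}. As $\tau_E$ need not be finite, Lipschitz or compactly supported, we approximate it from below.

\begin{lemma}
\label{lem:bound}
If $\rho$ is a continuous-time Lyapunov density for a closed invariant set $A$ of \eqref{eq:cont}, then \eqref{eq:bound} holds for every open set $E\subset A^c$.
\end{lemma}

\begin{proof}
Put $c=1+|F|^2$. The field $F/c$ is bounded, so its flow $\psi_s$ exists for all $s\in\R$. It has the same forward orbits as $\phi_t$. Indeed, $s=\int_0^tc(\phi_rx)\,dr$ is an increasing bijection of $[0,\infty)$, and $\psi_sx=\phi_tx$ by the chain rule.

Take $R>0$ and a $C^1$ function $g:\R^n\to[0,1]$ with compact support $K\subset E$. Define
\[
V(x)=\int_0^R(g/c)(\psi_sx)\,ds .
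\]
This function is locally Lipschitz and vanishes outside the compact set $\{\psi_{-s}y:0\leq s\leq R,\ y\in K\}$. That set is disjoint from $A$, because no forward orbit starting in $A$ reaches $K$.

Differentiating $V(\psi_rx)=\int_r^{R+r}(g/c)(\psi_sx)\,ds$ at $r=0$ gives, wherever $V$ is differentiable,
\[
(F/c)\cdot\nabla V=(g/c)\circ\psi_R-g/c\geq-g/c .
\]
Hence $-F\cdot\nabla V\leq g\leq\one_E$ almost everywhere, and \eqref{eq:parts} yields
\[
\int_{A^c}hV\,dm=-\int_{A^c}\rho\,F\cdot\nabla V\,dm\leq\int_E\rho\,dm .
\]
Now let $R\uparrow\infty$ and $g\uparrow\one_E$ along a sequence, which is possible since $E$ is open. As $ds=c\,dt$, we have $V\uparrow\tau_E$, and \eqref{eq:bound} follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cont}]
Fix $\eta>0$. The function $(r,y)\mapsto d(\phi_ry)$ is uniformly continuous on the compact set $[0,1]\times\{d\leq1\}$, and it vanishes for $y\in A$. So there is an $\eps>0$ such that
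\begin{equation}\label{eq:tube}
d(y)\leq\eps\ \Longrightarrow\ d(\phi_ry)\leq\eta\ \text{ for all }r\in[0,1].
\end{equation}
By Lemma~\ref{lem:bound}, C2 and C3, the integral $\tau_{E_\eps}(x)$ is finite for almost every $x$. For such an $x$ and all large $t$, the part of this integral over $[t-1,t]$ is less than $1$. Hence $d(\phi_sx)\leq\eps$ for some $s\in[t-1,t]$, and \eqref{eq:tube} gives $d(\phi_tx)\leq\eta$. Take $\eta=1,\frac12,\frac13,\dots$ and discard the union of the exceptional null sets.
\end{proof}

\begin{remark}
\label{re:closed}
Compactness served only to obtain \eqref{eq:tube}. The proof therefore also covers the variant in \cite[Remark~4]{KWL}, in which $A$ is closed and $F$ has a Lipschitz constant $L$ on a neighbourhood $\{d<\delta\}$. Choose $\eps=e^{-L}\min\{\eta,\delta/2\}$. If $d(y)\leq\eps$ and $a\in A$ is nearest to $y$, Gronwall's inequality gives
\[
d(\phi_ry)\leq|\phi_ry-\phi_ra|\leq e^{Lr}\eps
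\]
up to the first exit of $\phi_ry$ from $\{d<\delta\}$. This estimate excludes an exit for $r\leq1$, and \eqref{eq:tube} follows.
\end{remark}

\section{Examples}
\label{sec:ex}

Example~\ref{ex:cubic} shows that \eqref{eq:bound} can be an equality, and explains the factor $c$ in the proof of Lemma~\ref{lem:bound}. Example~\ref{ex:cycle} recovers the application to a heteroclinic cycle in \cite{KWL}, where the density is defined only inside the cycle.

\begin{example}
\label{ex:cubic}
Let $\dot x=-x^3$ on $\R$, with $A=\{0\}$ and $\rho(x)=x^{-4}$. Then $h(x)=x^{-2}$, and $\tau_{E_\eps}(x)=\frac12(\eps^{-2}-x^{-2})$ for $|x|>\eps$. Both sides of \eqref{eq:bound} equal $\frac23\eps^{-3}$ for $E=E_\eps$. Solutions starting arbitrarily far away reach $[-\eps,\eps]$ before time $\frac12\eps^{-2}$. With $c=1$ and $g\neq0$, the support of $V$ would therefore be unbounded for large $R$. For systems whose solutions also exist for all negative times, one can take $c=1$ and $\psi=\phi$.
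\end{example}

\begin{example}[{\cite[Example~5.3]{KWL}}]
\label{ex:cycle}
Let $\kappa>0$ and $u=\frac14\big((1-x^2)^2-2y^2\big)$, and consider the planar system
\[
\dot x=-y,\qquad\dot y=x-x^3+\kappa yu .
\]
The boundary of $W=\{\sqrt2\,|y|<1-x^2\}$ is a heteroclinic cycle through $(\pm1,0)$. Multiply the field by a smooth compactly supported function equal to $1$ on $\overline W$. The resulting field $F$ is globally Lipschitz, the solutions in $\overline W$ are unchanged, and $A=W^c$ is closed and invariant. The function $\rho=1/u$ is positive on $W$ and integrable away from $A$. Moreover,
\[
\rho F=(\partial_y\log u,\,-\partial_x\log u)+(0,\kappa y)\quad\text{on }W,
\]
so $h=\kappa$. By Remark~\ref{re:closed}, almost every solution in $W$ tends to the cycle.
\end{example}

\section{Conclusion}

Both cases of the Lyapunov density theorem of \cite{KWL} follow from the occupation time bound \eqref{eq:bound}. For nonsingular maps the bound is a telescoping sum. For locally Lipschitz vector fields with solutions for all positive times it is one integration by parts, and for a compact invariant set uniform continuity turns it into convergence.

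\end{document}
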